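# Borrowing Strength in High Dimensions: Sharp Guarantees for Data-Driven Shrinkage of Multinomial Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer can stabilize one store's demand estimate by shrinking it toward an estimate from the other stores. For multinomial logit (MNL) demand, Bekci, Jasin, and Uichanco (2026) bound the resulting change in expected log-loss. Their bound uses a weight that depends on unknown parameters, requires small heterogeneity, has an additive remainder that can exceed the gain, and holds with fixed constants only in bounded dimension. We remove these four restrictions and identify the leading constant. Consider $d\ge3$ features, $N$ products, and $n$ local observations, with a bounded utility range and product leverages of order $d$. Once $n$ exceeds a multiple of $d\log N$, a tuning-free weight attains a fraction $1-O(1/d+d\log N/n)$ of the oracle gain, at every level of heterogeneity. In this regime the gain is not given by a quadratic approximation, and both the earlier oracle weight and the classical James–Stein weight can increase risk. A conservative plug-in weight attains a constant fraction of the gain for every $d\ge3$. No estimator can guarantee a fraction above $(1-2/d)_+^2$, and the tuning-free weight reaches this value as samples grow and heterogeneity vanishes.

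## 1. Introduction

A chain that estimates a choice model separately at each store must fit many coefficients from few purchases. Moving each estimate toward a pooled one reduces noise but adds bias. The retailer does not know this bias, so the amount of borrowing has to be chosen from the same scarce data.

Bekci, Jasin, and Uichanco (2026), henceforth BJU, analyze this tradeoff for the MNL model. Let $\mathcal R_k(w)$ be the expected loss at store $k$ under shrinkage weight $w$, minus that of the local maximum likelihood estimator (MLE). Their main theorem states that

$$\mathcal R_k(w_k^\star)\le-\frac{c_1d^2}{c_2d+c_3n_k\Delta^2}+c_4\frac{d^{3/2}}{\sqrt{n_k}}\qquad\text{for }\Delta\le\bar\Delta. \tag{1}$$

Here $n_k$ is the local sample size, $\Delta$ is the heterogeneity radius, and $w_k^\star$ is a damped oracle weight.

Besides the restriction on $\Delta$, this result has three limits. The weight cannot be computed from data. The right side is positive once $\Delta\gg(d/n_k)^{1/4}$. Finally, the constants depend on a feature bound $B$ and an information lower bound $m$, and taking a trace shows that $d\le B^2/m$. Fixed constants therefore mean bounded dimension.

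We ask: *what fraction of the best possible gain from shrinkage can a store obtain from its data, when its sample is not much larger than the number of coefficients?* Our answer has four parts.

First, we compute $\mathcal R_k$ up to a relative error, with no additive remainder (Proposition 1). The formula holds from a sample size of order $d\log N$, which is optimal up to the logarithm.

Second, we show that a weight computed by one-dimensional convex minimization attains nearly all of the oracle gain in high dimension (Theorem 1). A closed-form weight attains a constant fraction for every $d\ge3$. Under BJU's own assumptions, this gives (1) for a computable weight, with $c_4=0$ and no restriction on $\Delta$ (Corollary 1).

Third, we show that the Gaussian approximation behind classical shrinkage fails in this regime. In an explicit example, BJU's damped weight and the James–Stein weight both raise the local risk by a constant factor, whereas our weight lowers it (Proposition 2).

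Fourth, we prove that both the loss of order $1/d$ and the condition $d\ge3$ are unavoidable (Theorem 2).

Section 2 discusses earlier work. Sections 3 and 4 give the model and the estimators, Section 5 states the results, and Section 6 concludes. All proofs are in the appendices.

## 2. Literature Review

Three lines of work bear on our results.

**Transfer across choice models.** We take the model, the leave-one-out target, the risk criterion, and the form of the plug-in weight from BJU. Chen, Chen, and Zhang (2026) study transfer for MNL assortment and pricing with bandit feedback and sparse differences between markets. Their criterion is cumulative regret.

**Shrinkage toward external estimates.** The Gaussian theory begins with Stein (1956) and James and Stein (1961). Green and Strawderman (1991) apply it to a possibly biased external estimate, and Hansen (2016) extends it to parametric models under local asymptotics. Hector and Martin (2024) give exact results for linear models and asymptotic results for generalized linear models. Fathi et al. (2022) relax Gaussianity for mean estimation. More recently, Wang and Lin (2026) develop safe shrinkage from summary statistics. Jing et al. (2026) prove finite-sample dominance for Gaussian means and extend their multi-source oracle results to M-estimation. We instead compare exact log-likelihood risks in growing dimension, where the loss along the shrinkage path is not approximately quadratic.

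**Methodological background.** Our weight criterion is of Akaike type. It is close to the Kullback–Leibler model-averaging criterion of Zhang et al. (2016), with the James–Stein constant $d-2$ as penalty. That literature proves that a ratio of losses tends to one. Such a statement does not determine the sign of $\mathcal R_k$ when the gain is small relative to the loss, so we bound a ratio of gains. Our derivative bounds follow the self-concordance approach of Bach (2010) and Ostrovskii and Bach (2021), which BJU also use. The lower bound combines Hardy's inequality with the integration by parts behind the van Trees inequality (Gill and Levit 1995). For Gaussian means, the link between risk improvement and the Fisher information of a prior appears in Brown (1971) and Bickel (1981).

## 3. Multi-Store MNL Estimation in High Dimensions

### 3.1 Stores and Choice Models

Products $i=1,\dots,N$ have features $X_i\in\mathbb R^d$, and the outside option has $X_0=0$. Under parameter $\beta$, alternative $i$ is chosen with probability $P_i(\beta)\propto\exp(X_i^\top\beta)$. Let $\mu(\beta)$ and $\Sigma(\beta)$ be the mean and covariance of the chosen feature vector.

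Store $k\in\{1,\dots,K\}$ observes $n_k$ choices from $P(\beta_k^\star)$. Its negative log-likelihood is $L_k$, with expectation $L_k^\star$. The excess risk of $\beta$ is

$$\ell_k(\beta)=L_k^\star(\beta)-L_k^\star(\beta_k^\star)=n_kD_{\rm KL}\big(P(\beta_k^\star)\,\|\,P(\beta)\big).$$

Write $H_k=n_k\Sigma(\beta_k^\star)$, $\|v\|_k^2=v^\top H_kv$, and $n_{-k}=\sum_{l\ne k}n_l$.

### 3.2 Assumptions

We fix a store $k$. Bounds for the network follow by summation.

**Assumption 1 (Sampling and identification).** All choices are independent, and the features span $\mathbb R^d$.

**Assumption 2 (Bounded utility range).** There is a norm $\|\cdot\|_U$ with $\max_i|X_i^\top v|\le\|v\|_U$. The parameter region $\Theta$ is compact and convex and contains every $\beta_l^\star$. In this norm, $\Theta$ has diameter at most $D$ and contains the ball of radius $\rho>0$ around $\beta_k^\star$.

**Assumption 3 (Local sample size).** The noise level

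$$\varepsilon_k=\Big(\mathbb E\,\big\|H_k^{-1}\nabla L_k(\beta_k^\star)\big\|_U^8\Big)^{1/8}$$

is at most a sufficiently small constant $\varepsilon_0(D,\rho)\le1$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(D,\rho)$. We set $\kappa=e^{2D}$. We assume no eigenvalue bounds, no balance of sample sizes, and no limit on heterogeneity within $\Theta$.

By the *BJU conditions* we mean the assumptions behind (1), without the restriction $\Delta\le\bar\Delta$:

- Choices are independent, $\|X_i\|_2\le B$, and $mI\preceq\Sigma(\beta_l^\star)\preceq MI$.
- $\Theta$ is compact and convex with Euclidean diameter $D_\Theta$.
- Each $\beta_l^\star$ lies at least $\rho_\Theta$ inside $\Theta$ and within $\Delta$ of a common center.
- Sample sizes differ by at most a factor $C_{\max}$ and are at least $C_0d$, for a sufficiently large $C_0$.

**Lemma 1.** *The following hold with an absolute constant $C$.*

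*(i) Let $\|v\|_U=\max_i|X_i^\top v|$, and let $\Lambda_k=\max_iX_i^\top\Sigma(\beta_k^\star)^{-1}X_i$ be the largest leverage. If $n_k\ge\Lambda_k\log(2N)$, then $\varepsilon_k^2\le C\Lambda_k\log(2N)/n_k$.*

*(ii) Under the BJU conditions, Assumptions 1–3 hold with $\|v\|_U=B\|v\|_2$, $D=BD_\Theta$, and $\rho=B\rho_\Theta$. Moreover, $\varepsilon_k^2\le CB^2d/(mn_k)$.*

Thus $n_k\gtrsim d\log N$ suffices when $\Lambda_k=O(d)$. Conversely, $\ell_k\le2Dn_k$ on $\Theta$, so a gain of order $d$ requires $n_k\gtrsim d$.

## 4. Shrinkage Estimators and Their Weights

### 4.1 Local and Pooled Estimation

Let $\widehat\beta_k$ minimize $L_k$ over $\Theta$, and let $\widehat\beta_0^{(-k)}$ minimize $\sum_{l\ne k}L_l$ over $\Theta$. For a possibly random weight $w\in[0,1]$, put

$$\widehat\beta_k^{\rm shr}(w)=(1-w)\widehat\beta_k+w\widehat\beta_0^{(-k)},\qquad \mathcal R_k(w)=\mathbb E\big[\ell_k(\widehat\beta_k^{\rm shr}(w))-\ell_k(\widehat\beta_k)\big].$$

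The error of the pooled target is $g_k=\widehat\beta_0^{(-k)}-\beta_k^\star$, and $V_k=\mathbb E\|g_k\|_k^2$. The structural mismatch is $\delta_k=\arg\min_\Theta\sum_{l\ne k}L_l^\star-\beta_k^\star$.

**Lemma 2.** *Under Assumptions 1 and 2,*

$$\mathbb E\|g_k-\delta_k\|_k^2\le\kappa^3d\,\frac{n_k}{n_{-k}},\qquad\|\delta_k\|_k\le\kappa^2\max_l\|\beta_l^\star-\beta_k^\star\|_k .$$

### 4.2 The Oracle Benchmark

The *oracle gain* is $G_k=-\inf_w\mathcal R_k(w)$, where $w$ may depend on all true parameters and on the data of the other stores. The infimum covers every deterministic weight. In particular, it covers BJU's two weights. These are built from

$$\alpha_k=\mathbb E\|\widehat v_k\|_k^2,\qquad\zeta_k=-\mathbb E\big[(\widehat\beta_k-\beta_k^\star)^\top H_k\widehat v_k\big],\qquad\widehat v_k=\widehat\beta_0^{(-k)}-\widehat\beta_k .$$

When $\zeta_k>0$, their quadratic-optimal weight is $\min\{1,\zeta_k/\alpha_k\}$ and their damped weight is $w_k^\star=\zeta_k/(\alpha_k+\zeta_k)$.

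### 4.3 Two Data-Driven Weights

For $d\ge3$, the *divergence weight* is

$$\widehat w_k=\arg\min_{u\in[0,1]}\Big\{n_kD_{\rm KL}\big(P(\widehat\beta_k)\,\big\|\,P(\widehat\beta_k^{\rm shr}(u))\big)-(d-2)u\Big\}. \tag{2}$$

The objective is convex, has a unique minimizer, and involves no unknown constants.

The *plug-in weight* is

$$\widetilde w_k=\frac{d}{d+n_k\widehat v_k^\top A\widehat v_k}. \tag{3}$$

The matrix $A$ may depend on the other stores' data. It must satisfy $3\Sigma(\beta)\preceq A\preceq\gamma\Sigma(\beta_k^\star)$ for all $\beta\in\Theta$ and some constant $\gamma$. By Lemma 3 below, $A=3\kappa\Sigma(\widehat\beta_0^{(-k)})$ always qualifies, with $\gamma=3\kappa^2$. In statements about $\widetilde w_k$, the constants, including $\varepsilon_0$, may also depend on $\gamma$.

## 5. Finite-Sample Guarantees Without a Remainder

### 5.1 A Nonquadratic Bias–Variance Decomposition

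Let $J_k(u)=\mathbb E\,\ell_k(\beta_k^\star+ug_k)$. This is the cost of moving the true parameter a fraction $u$ of the way to the target.

**Proposition 1.** *Under Assumptions 1–3, for every $d\ge1$ and $u\in[0,1]$,*

$$\Big|\mathcal R_k(u)-\Big[J_k(u)-\Big(u-\frac{u^2}2\Big)d\Big]\Big|\le C\varepsilon_k\big(ud+J_k(u)\big). \tag{4}$$

*Furthermore,*

$$c\,\mathbb E\frac{d^2}{d+\|g_k\|_k^2}\le G_k\le C\,\mathbb E\frac{d^2}{d+\|g_k\|_k^2}, \tag{5}$$

*and some deterministic $u$ satisfies $\mathcal R_k(u)\le-cd^2/(d+V_k)$.*

The variance term in (4) is the Gaussian one, while the bias term keeps the full nonlinearity of the model. The error vanishes with $u$, so the formula remains informative when the best weight and the gain are very small.

### 5.2 Main Finite-Sample Bound

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $d\ge3$. Then, at every level of heterogeneity:*

*(i) The divergence weight satisfies*

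$$\mathcal R_k(\widehat w_k)\le-\Big(1-\frac Cd-C\varepsilon_k^2\Big)G_k. \tag{6}$$

*(ii) The plug-in weight satisfies $\mathcal R_k(\widetilde w_k)\le-cG_k<0$.*

In the setting of Lemma 1(i), the fraction lost in (6) is $O(1/d+\Lambda_k\log(2N)/n_k)$. Part (ii) also covers small dimensions, where (6) may be uninformative. It gives the following direct strengthening of (1).

**Corollary 1.** *Under the BJU conditions with $d\ge3$, BJU's plug-in weight $d/(d+\lambda n_k\|\widehat v_k\|_2^2)$ with $\lambda=3B^2$ satisfies, for every $\Delta\ge0$,*

$$\mathcal R_k\le-\frac{c_1d^2}{d+n_k\|\delta_k\|_2^2}\le-\frac{c_2d^2}{d+n_k\Delta^2}.$$

*For every $d\ge1$, a deterministic weight satisfies the same bounds. The constants $c_1,c_2>0$ depend only on $(B,m,M,C_{\max},D_\Theta,\rho_\Theta)$.*

The proof of Theorem 1 does not require the fitted utilities to be uniformly accurate, or the MLE to lie in the interior of $\Theta$. It uses only that the linearized estimator has small utility errors and is close to the MLE in $\|\cdot\|_k$.

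### 5.3 Failure of Quadratic Weights

The classical James–Stein weight based on the Wald statistic is

$$w_k^{\rm JS}=\min\Big\{1,\frac{d-2}{n_k\widehat v_k^\top\Sigma(\widehat\beta_k)\widehat v_k}\Big\}.$$

It minimizes the quadratic approximation of (2). In high dimension this approximation can reverse the effect of borrowing, even when stores disagree about only one product.

**Proposition 2.** *Let $N=d$, let the $X_i$ be the coordinate vectors, and let $\Theta=[-13,13]^d$. Let $\beta_k^\star=0$, and let all other stores have parameter $(12,0,\dots,0)$. Give each store $\lceil d^2/144\rceil$ observations, and let $d,K\to\infty$. Then, uniformly in $u\in[0,1]$,*

$$\frac{\mathcal R_k(u)}d\to r(u)=-u+\frac{u^2}2+\frac{e^{12u}-1-12u}{144}.$$

*Moreover:*

- *For the damped weight, $\mathcal R_k/d\to r(1/3)>0.06$.*
- *For the quadratic-optimal and James–Stein weights, $\mathcal R_k/d\to r(1/2)>2.3$.*
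- *For the divergence weight, $\limsup\mathcal R_k/d\le r(1/5)<-0.12$.*

The local risk here is $(1+o(1))d/2$. The damped oracle weight raises it by about 13%, and (2) lowers it by at least 24%. This does not contradict (1), because the BJU conditions do not hold with fixed constants along the sequence.

### 5.4 The Price of Estimating the Weight

**Theorem 2.**

*(i) For every $\theta>0$ there is $\varepsilon_1(\theta,D,\rho)>0$ with the following property. If Assumptions 1 and 2 hold, $d\ge3$, and $\varepsilon_k\le\varepsilon_1$, then*

$$\mathcal R_k(\widehat w_k)\le-\Big[\Big(1-\frac2d\Big)^2-\frac4d\min\big\{D,\,C\varepsilon_k\sqrt{V_k}\big\}-\theta\Big]G_k .$$

*(ii) Fix $d\ge1$, a spanning catalog, a compact convex $\Theta$, and $b\in\operatorname{int}\Theta$. Let all other stores have parameter $b$, with $n_{-k}\ge n_k=n$. Let $r_n\to0$ with $\sqrt n\,r_n\to\infty$, and let $\phi>(1-2/d)_+^2$. For all large $n$, no $\Theta$-valued estimator $\widetilde\beta$ satisfies*

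$$\mathbb E\big[\ell_k(\widetilde\beta)-\ell_k(\widehat\beta_k)\big]\le-\phi\,G_k\qquad\text{for all }\|\beta_k^\star-b\|_U\le r_n .$$

*The estimator may use all stores' data and may know $b$.*

Part (ii) shows that the order $1/d$ in (6) cannot be improved, and that no constant fraction is attainable for $d\le2$. In its setting $\varepsilon_k\sqrt{V_k}\to0$, by Lemmas 1 and 2. Part (i) then shows that the divergence weight attains the optimal fraction $(1-2/d)^2$ for every $d\ge3$. At arbitrary heterogeneity, part (i) gives strict improvement whenever $d\ge4D+4$ and $\varepsilon_k$ is small enough.

## 6. Conclusion

In high-dimensional MNL models, a store can obtain almost the whole oracle gain from shrinkage without knowing how much it differs from the chain. The divergence weight does so by measuring the cost of borrowing exactly, where a quadratic approximation can lead to negative transfer.

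Our constants grow exponentially with the utility range $D$, as do those in (1), and we have not optimized them. The guarantees concern log-likelihood risk. Whether comparable dominance holds for assortment or pricing revenue remains open.

## Appendix A. Geometry of the MNL Likelihood

### A.1 Preliminaries

We drop the index $k$ and use the coordinates $x=H^{1/2}(\beta-\beta^\star)$. From now on $\|\cdot\|$ is the Euclidean norm, and $[x]=\|H^{-1/2}x\|_U$. The notation $O(t)$ means a quantity of absolute value at most $Ct$.

Let $\mathcal C$ be the image of $\Theta$. It contains $\{x:[x]\le\rho\}$ and has $[\cdot]$-diameter at most $D$. Let $e,g\in\mathcal C$ be the images of $\widehat\beta_k$ and $\widehat\beta_0^{(-k)}$. Let $F(x)=\ell_k(\beta)$, and write $F^{(r)}_x$ for its $r$th derivative at $x$. Then $F(0)=0$, $\nabla F(0)=0$, and $\nabla^2F(0)=I$.

If customer $j$ chooses alternative $i_j$, put

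$$\xi_j=H^{-1/2}\big(X_{i_j}-\mu(\beta^\star)\big),\qquad z=\sum_{j=1}^n\xi_j,\qquad\eta=[z].$$

The $\xi_j$ are independent and centered with covariance $I/n$, and $\varepsilon=\|\eta\|_{L^8}$. Up to a constant, $L_k$ equals $F(x)-\langle z,x\rangle$.

Suppose that $|\langle l,x\rangle|\le[x]$ for all $x$. Then $\|l\|^2=\mathbb E\langle l,z\rangle^2\le\varepsilon^2$. Applying this to $l=H^{-1/2}X_i$ and to norming functionals gives

$$\|\xi_j\|\le2\varepsilon,\qquad[x]\le\varepsilon\|x\|. \tag{7}$$

### A.2 Derivative bounds

**Lemma 3.** *For all $\beta,\beta'$, we have $\Sigma(\beta')\preceq e^{2\|\beta'-\beta\|_U}\Sigma(\beta)$. For $x\in\mathcal C$,*

$$e^{-2[x]}I\preceq\nabla^2F(x)\preceq e^{2[x]}I,$$

$$|F_x^{(3)}(h_1,h_2,h_3)|\le2e^{2[x]}[h_1]\,\|h_2\|\,\|h_3\|,$$

$$|F^{(4)}_x(h_1,h_2,h_3,h_4)|\le16\kappa[h_1][h_2]\,\|h_3\|\,\|h_4\|.$$

*Proof.* We have $P_i(\beta')\le e^{2\|\beta'-\beta\|_U}P_i(\beta)$. A variance is the minimum of the mean squared deviations from constants, so both matrix inequalities follow.

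Let $U_r$ be the centered version of $\langle H^{-1/2}X_i,h_r\rangle$, with $i$ drawn from the model at $x$. Then $|U_r|\le2[h_r]$ and $n\,\mathbb EU_r^2\le e^{2[x]}\|h_r\|^2$. Derivatives of a log-partition function are cumulants, so $F^{(3)}_x=n\,\mathbb E[U_1U_2U_3]$. Likewise, $F^{(4)}_x/n$ is $\mathbb E[U_1U_2U_3U_4]$ minus the three products of covariances. Bound $U_1$ uniformly, and also $U_2$ for the fourth derivative. Cauchy–Schwarz bounds the remaining factors. ∎

## Appendix B. Finite-Sample Linearization of the MLE

We use Rosenthal's inequality (Hall and Heyde 1980, Theorem 2.12). For martingale differences $M_j$ and $p\ge2$,

$$\mathbb E\Big|\sum_jM_j\Big|^p\le C_p\Big\{\mathbb E\Big(\sum_j\mathbb E[M_j^2\mid\mathcal F_{j-1}]\Big)^{p/2}+\sum_j\mathbb E|M_j|^p\Big\}.$$

**Lemma 4.** *Suppose $\|\xi_j\|\le2$. Let $z'$ be the sum of any fixed subset of the $\xi_j$, and let $p\ge2$. Then*

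$$\|\langle h,z'\rangle\|_{L^p}\le C_p\|h\|,\qquad\big\|\|z'\|^2\big\|_{L^p}\le C_pd,\qquad\big\|\|z\|^2-d\big\|_{L^4}\le C\sqrt d .$$

*Proof.* For a unit vector $h$, the summands $\langle h,\xi_j\rangle$ are bounded by 2 and have total variance at most 1. Rosenthal's inequality gives the first bound. Summing over coordinates gives the second.

For the third, let $z_{<j}=\sum_{i<j}\xi_i$ and write

$$\|z\|^2-d=\sum_j\big(\|\xi_j\|^2-d/n\big)+2\sum_j\langle\xi_j,z_{<j}\rangle .$$

The first sum has independent centered terms bounded by 4, with total variance at most $4d$. The sum $\sum_j\langle\xi_j,z_{<j}\rangle$ is a martingale. Its conditional variances add up to $n^{-1}\sum_j\|z_{<j}\|^2$, which has $L^2$ norm at most $Cd$. Also $\mathbb E\langle\xi_j,z_{<j}\rangle^4\le4\,\mathbb E\|z_{<j}\|^4/n\le Cd^2/n$. Apply Rosenthal's inequality to both sums. ∎

Define $y=\nabla F(e)$ and $\bar z=z\,\mathbf 1\{\eta\le\rho\}$. Then $\bar z\in\mathcal C$ and $\|z-\bar z\|\le\eta\|z\|/\rho$.

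**Lemma 5.** *We have $\|e\|\le\kappa\|z\|$ and $\|e-\bar z\|+\|e-z\|\le C\eta\|z\|$. For every $g\in\mathcal C$,*

$$\langle y,g-e\rangle=\langle z,g\rangle-\|z\|^2+O(\eta\|z\|^2). \tag{8}$$

*Proof.* Optimality of $e$ gives

$$\langle y-z,x-e\rangle\ge0\qquad\text{for all }x\in\mathcal C. \tag{9}$$

By Lemma 3 and (9),

$$\kappa^{-1}\|x-e\|^2\le\langle\nabla F(x)-y,x-e\rangle\le\langle\nabla F(x)-z,x-e\rangle .$$

Hence $\|x-e\|\le\kappa\|\nabla F(x)-z\|$. Taking $x=0$ gives the first claim.

The third-derivative bound gives $\|\nabla F(\bar z)-\bar z\|\le\kappa\eta\|z\|$, so taking $x=\bar z$ gives the second claim. It also follows that

$$\|y-z\|\le\kappa\|e-\bar z\|+\|\nabla F(\bar z)-z\|\le C\eta\|z\|.$$

Therefore $\langle y,e\rangle=\|z\|^2+O(\eta\|z\|^2)$. Finally, both points $\pm(\rho/D)g$ lie in $\mathcal C$. Using them in (9) gives

$$|\langle y-z,g\rangle|\le(D/\rho)\langle z-y,e\rangle\le C\eta\|z\|^2 .\qquad∎$$

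The error in (8) does not grow with $\|g\|$. This is what removes the restriction on heterogeneity.

**Proof of Lemma 1.** (i) Each $\langle H^{-1/2}X_i,z\rangle$ has variance at most $\Lambda/n$ and summands bounded by $2\Lambda/n$. Bernstein's inequality and a union bound give

$$\Pr\big(\eta>\sqrt{2\Lambda t/n}+2\Lambda t/n\big)\le2Ne^{-t}.$$

Integrating this tail proves the claim.

(ii) Assumptions 1 and 2 are immediate. We have $\eta\le B\|z\|/\sqrt{mn}$ and $\|\xi_j\|\le2B/\sqrt{mn}$. The latter is at most 2 when $C_0\ge B^2/m$. Lemma 4 then bounds $\varepsilon$, and Assumption 3 follows for large $C_0$. ∎

**Proof of Lemma 2.** Let $x(h)$ minimize $F(x)-\langle h,x\rangle$ over $\mathcal C$. Then $x(0)=0$, and adding two optimality inequalities of the form (9) shows that $x(\cdot)$ is $\kappa$-Lipschitz.

Take $h=nH^{-1/2}(\bar X_{-k}-\mu(\beta^\star))$, where $\bar X_{-k}$ is the mean chosen feature vector at the other stores. Then $g=x(h)$ and $H^{1/2}\delta_k=x(\mathbb Eh)$. Lemma 3 gives $\mathbb E\|h-\mathbb Eh\|^2\le\kappa dn/n_{-k}$. Moreover, $\mathbb Eh$ is a convex combination of the vectors $\nabla F(H^{1/2}(\beta_l^\star-\beta_k^\star))$, whose norms are at most $\kappa\|\beta_l^\star-\beta_k^\star\|_k$. Both claims follow from the Lipschitz property. ∎

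## Appendix C. Auxiliary Results Along the Shrinkage Path

We condition on the other stores' data, so $g$ is fixed and the law of $z$ is unchanged. Define

$$s^2=d+\|g\|^2,\qquad\Pi=1+\|z\|^2/d,\qquad\omega=\eta\|z\|(\|z\|+\|g\|).$$

By Lemma 4, each moment of $\Pi$ is bounded by a constant. Hölder's inequality gives

$$\|\omega\|_{L^4}\le C\varepsilon\sqrt d\,s. \tag{10}$$

Since $\|g\|^2\le2\|g-x\|^2+2\|x\|^2$, every $x\in\mathbb R^d$ satisfies

$$\frac1{d+\|g-x\|^2}\le\frac{2(1+\|x\|^2/d)}{s^2}. \tag{11}$$

Let

$$J(u)=F(ug),\qquad\Phi(u)=F\big((1-u)e+ug\big)-F(e),\qquad q_t(x)=F^{(2)}_{(1-t)x+tg}(g-x,g-x).$$

Then $\Phi(0)=0$, $\Phi'(0)$ is given by (8), and $\Phi''(t)=q_t(e)\ge\|g-e\|^2/\kappa$. Also $J''(t)=q_t(0)$ lies between $\|g\|^2/\kappa$ and $\kappa\|g\|^2$.

**Lemma 6.** *Let $\tau_t=\nabla q_t(0)$. For all $t\in[0,1]$, we have $\|\tau_t\|\le C\|g\|$ and*

$$q_t(e)=J''(t)+\|z\|^2+\langle\tau_t,z\rangle+O(\omega). \tag{12}$$

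*Proof.* For $x\in\mathcal C$, write $v=g-x$ and $x_t=(1-t)x+tg$. Then

$$\langle\nabla q_t(x),h\rangle=(1-t)F^{(3)}_{x_t}(v,v,h)-2F^{(2)}_{x_t}(v,h). \tag{13}$$

Since $[v]\le D$, Lemma 3 gives $\|\nabla q_t(x)\|\le C\|v\|$. This bounds $\tau_t$. With Lemma 5, it also gives $q_t(e)=q_t(\bar z)+O(\omega)$.

For $x$ between $0$ and $\bar z$, the second derivative of $q_t$ in direction $\bar z$ is

$$(1-t)^2F^{(4)}_{x_t}(v,\bar z,v,\bar z)-4(1-t)F^{(3)}_{x_t}(\bar z,\bar z,v)+2F^{(2)}_{x_t}(\bar z,\bar z).$$

By Lemma 3, the first two terms are $O(\eta\|z\|\|v\|)=O(\omega)$. Integrating the third-derivative bound from $0$ to $x_t$ gives

$$\big|F^{(2)}_{x_t}(\bar z,\bar z)-\|\bar z\|^2\big|\le2\kappa\eta\|z\|\|x_t\|=O(\omega).$$

Taylor's formula now yields $q_t(\bar z)=J''(t)+\langle\tau_t,\bar z\rangle+\|\bar z\|^2+O(\omega)$. Replacing $\bar z$ by $z$ on the right costs $O(\omega)$. ∎

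Let $R(u)=\mathbb E\Phi(u)$ and $G(g)=-\min_{[0,1]}R$. Averaging over the other stores' data turns $R(u)$ into $\mathcal R_k(u)$ and $G(g)$ into $G_k$.

**Lemma 7.** *We have*

$$R'(0)=-d+O(\varepsilon d),\qquad R''(t)=J''(t)+d+O(\varepsilon s^2). \tag{14}$$

*For small $\varepsilon_0$, it follows that*

$$\frac d2\le-R'(0)\le2d,\qquad\frac{s^2}{2\kappa}\le R''\le2\kappa s^2,\qquad\frac{d^2}{16\kappa s^2}\le G(g)\le\frac{4\kappa d^2}{s^2}. \tag{15}$$

*Proof.* Take expectations in (8) and (12), and use (10). This gives (14) and the first two parts of (15). Hence

$$-2du+\frac{s^2u^2}{4\kappa}\le R(u)\le-\frac{du}2+\kappa s^2u^2. \tag{16}$$

Minimize the left side over $\mathbb R$, and evaluate the right side at $u=d/(4\kappa s^2)\le1$. ∎

## Appendix D. Proofs of the Main Finite-Sample Results

**Proof of Proposition 1.** Integrating (14) gives

$$R(u)=J(u)-(u-u^2/2)d+O\big(\varepsilon(ud+u^2s^2)\big).$$

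Since $u^2\|g\|^2\le2\kappa J(u)$, averaging over $g$ proves (4). Averaging (15) proves (5). For the last claim, average the upper bound in (16) and take $u=d/(4\kappa(d+V_k))$. ∎

**Proof of Theorem 1(i).** We again condition on $g$. Put $a=d-2$ and $\widehat u=\widehat w_k$. The objective in (2) equals

$$\widehat\Phi(u)=\Phi(u)-u\big(\Phi'(0)+a\big),\qquad\text{so}\qquad\widehat\Phi'(u)=\int_0^uq_t(e)\,dt-a .$$

*Step 1: a reference weight.* The function $J'(u)+ud$ vanishes at 0, is at least $d$ at 1, and has slope at least $s^2/\kappa$. So there is a unique $u_0\in(0,1)$ with $J'(u_0)+u_0d=a$, and $u_0\le\kappa d/s^2$.

By (14), $R'(u_0)=-2+O(\varepsilon d)$. The strong convexity in (15) then gives

$$R(u_0)+G(g)\le\frac{\kappa R'(u_0)^2}{s^2}\le\frac{C(1+\varepsilon^2d^2)}{s^2}. \tag{17}$$

*Step 2: fluctuations.* Let $\bar\tau=u_0^{-1}\int_0^{u_0}\tau_t\,dt$ and

$$W=1+\big|\|z\|^2-d\big|+|\langle g,z\rangle|+|\langle\bar\tau,z\rangle|+\omega .$$

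Lemma 4 and (10) give $\|W\|_{L^4}\le Cs(1+\varepsilon\sqrt d)$. By (12) and the definition of $u_0$,

$$\widehat\Phi'(u_0)=u_0\big(\|z\|^2-d+\langle\bar\tau,z\rangle+O(\omega)\big).$$

Together with Lemma 5, this yields

$$|\widehat\Phi'(u_0)|\le Cu_0W,\qquad|\Phi'(0)+a|\le CW,\qquad\big|\|g-e\|^2-s^2\big|\le CW. \tag{18}$$

*Step 3: stability of the weight.* We claim that

$$\widehat u\le\frac{Cd\,\Pi}{s^2},\qquad|\widehat u-u_0|\le\frac{Cd\,\Pi W}{s^4}. \tag{19}$$

Since $\widehat\Phi'(0)<0$, we have $\widehat u>0$ and $\widehat\Phi'(\widehat u)\le0$. Therefore $\widehat u\|g-e\|^2\le\kappa a$. With $\widehat u\le1$, this gives $\widehat u\le(1+\kappa)d/(d+\|g-e\|^2)$. The first bound follows from (11) and $\|e\|\le\kappa\|z\|$.

For the second bound there are two cases. If $\|g-e\|^2\ge s^2/2$, strong convexity of $\widehat\Phi$ gives

$$|\widehat u-u_0|\le\frac{2\kappa|\widehat\Phi'(u_0)|}{s^2}\le\frac{CdW}{s^4}.$$

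Otherwise (18) forces $W\ge cs^2$, and the bound follows from $|\widehat u-u_0|\le\widehat u+u_0\le Cd\,\Pi/s^2$.

*Step 4: comparison of risks.* Since $\widehat\Phi(\widehat u)\le\widehat\Phi(u_0)$,

$$\Phi(\widehat u)-\Phi(u_0)\le(\widehat u-u_0)\big(\Phi'(0)+a\big)\le\frac{Cd\,\Pi W^2}{s^4}.$$

By Cauchy–Schwarz, the right side has expectation at most $Cd(1+\varepsilon^2d)/s^2$. Combining this with (17) and (15) gives

$$\mathbb E\Phi(\widehat u)\le-\big(1-C/d-C\varepsilon^2\big)G(g). \tag{20}$$

Average over $g$. ∎

**Proof of Theorem 1(ii).** Condition on the other stores' data. The matrix $\bar A=nH^{-1/2}AH^{-1/2}$ satisfies $3I\preceq\bar A\preceq\gamma I$, and $3\nabla^2F\preceq\bar A$ on $\mathcal C$. Define

$$Q(x)=(g-x)^\top\bar A(g-x),\qquad w(x)=\frac d{d+Q(x)},\qquad\Psi(x)=w(x)(g-x),$$

so that $\widetilde w_k=w(e)$. Direct differentiation gives, in operator norm,

$$\|\nabla w(x)\|+\|\nabla^2\Psi(x)\|\le\frac{Cd}{(d+\|g-x\|^2)^{3/2}}, \tag{21}$$

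and

$$\operatorname{div}\Psi=-dw+\frac{2wQ}{d+Q}\le-(d-2)w. \tag{22}$$

*Step 1: replacing $e$ by $z$.* Since $\Phi''\le Q(e)/3$ and $wQ\le d$,

$$\Phi(w(e))\le w(e)\big(\Phi'(0)+d/6\big).$$

By (11), (21), and Lemma 5,

$$w(e)\le\frac{Cd\,\Pi}{s^2},\qquad|w(e)-w(z)|\le\frac{C\eta d^{3/2}\Pi^2}{s^3}.$$

Also $|\langle z,g-z\rangle|+d\le C\sqrt d\,s\,\Pi$. Using (8), we obtain

$$\Phi(w(e))\le\langle z,\Psi(z)\rangle+\frac d6w(z)+\frac{C\eta d^2\Pi^3}{s^2}. \tag{23}$$

*Step 2: an approximate Stein identity.* Let $z^{(j)}=z-\xi_j$. By (7), (11), and (21), on the segment from $z^{(j)}$ to $z$,

$$\|\nabla^2\Psi\|\le Cd\,s^{-3}\big(1+\|z^{(j)}\|^2/d\big)^{3/2}.$$

This bound is independent of $\xi_j$, and its mean is at most $Cd/s^3$. Expand $\Psi$ around $z^{(j)}$ and use $\mathbb E\|\xi_j\|^3\le2\varepsilon d/n$. This gives

$$\mathbb E\langle\xi_j,\Psi(z)\rangle=\frac1n\mathbb E\operatorname{div}\Psi(z^{(j)})+O\Big(\frac{\varepsilon d^2}{ns^3}\Big).$$

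The same bound and $\|\xi_j\|\le2\varepsilon$ give $\mathbb E|\operatorname{div}\Psi(z^{(j)})-\operatorname{div}\Psi(z)|\le C\varepsilon d^2/s^3$. Summing over $j$,

$$\mathbb E\langle z,\Psi(z)\rangle=\mathbb E\operatorname{div}\Psi(z)+O(\varepsilon d^2/s^3).$$

*Step 3: conclusion.* For $d\ge3$, we have $d-2-d/6\ge d/6$. Jensen's inequality gives $\mathbb Ew(z)\ge d/((1+\gamma)s^2)$. Therefore (22) and (23) yield

$$\mathbb E\Phi(w(e))\le-\Big(\frac1{6(1+\gamma)}-C\varepsilon\Big)\frac{d^2}{s^2}.$$

Take $\varepsilon_0$ small, apply (15), and average. ∎

**Proof of Corollary 1.** Lemma 1(ii) verifies the assumptions. Since $\Sigma(\beta)\preceq B^2I$, the matrix $A=3B^2I$ qualifies in (3) with $\gamma=3B^2/m$. Theorem 1(ii) and Proposition 1 give $\mathcal R_k\le-cd^2/(d+V_k)$ for both weights in the statement. By Lemma 2,

$$V_k\le2\kappa^3C_{\max}d+2Mn_k\|\delta_k\|_2^2,\qquad\|\delta_k\|_2^2\le4\kappa^4(M/m)\Delta^2.\qquad∎$$

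**Proof of Proposition 2.** Use the maximum norm, with $D=26$ and $\rho=1$. Here $\Sigma(0)^{-1}=(d+1)(I+\mathbf 1\mathbf 1^\top)$. Thus $\Lambda_k=2(d+1)$, and $\varepsilon\to0$ by Lemma 1(i).

Let $g_0=H^{1/2}(12,0,\dots,0)^\top$. Then $\|g_0\|^2=144nd/(d+1)^2\sim d$, and Lemma 2 gives $\mathbb E\|g-g_0\|^2=o(d)$. Since $\|\nabla F(x)\|\le\kappa\|x\|$ on $\mathcal C$, we have $J_k(u)=F(ug_0)+o(d)$ uniformly in $u$. Moreover,

$$F(ug_0)=n\Big[\log\Big(1+\frac{e^{12u}-1}{d+1}\Big)-\frac{12u}{d+1}\Big]=\frac{d\,(e^{12u}-1-12u)}{144}+o(d).$$

The uniform limit follows from (4). At $u=1$, it shows that the local risk $J_k(1)-\mathcal R_k(1)$ is $(1+o(1))d/2$.

Lemmas 4 and 5 give $\|e\|^2/d\to1$ in $L^1$ and $\|\mathbb Ee\|=o(\sqrt d)$. Also $\|g\|^2/d\to1$ in $L^1$. By independence, $\zeta_k/d\to1$ and $\alpha_k/d\to2$. So the damped weight tends to $1/3$, and the quadratic-optimal weight tends to $1/2$. The Wald statistic is $q_0(e)$, and (12) gives $q_0(e)/d\to2$ in probability. Hence $w_k^{\rm JS}\to1/2$ in probability.

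We have $|\Phi'|\le C(\|e\|^2+\|g\|^2)$, and this bound divided by $d$ is uniformly integrable. Each weight can therefore be replaced by its limit at a cost of $o(d)$. The claim about $\widehat w_k$ follows from (6) and $G_k\ge-\mathcal R_k(1/5)$. ∎

## Appendix E. Proofs of the Optimality Results

We use two classical facts.

The first is the risk bound for the positive-part James–Stein estimator (Lehmann and Casella 1998, Section 5.5), combined with Jensen's inequality. Let $d\ge3$, $Z\sim N(0,I_d)$, and $u=\min\{1,(d-2)/\|g-Z\|^2\}$. Then

$$\mathbb E\|Z+u(g-Z)\|^2\le d-\frac{(d-2)^2}{d+\|g\|^2}. \tag{24}$$

The second is the sharpness of Hardy's inequality. For $d\ge3$,

$$\inf_{0\ne f\in C_c^\infty(\mathbb R^d)}\frac{\int\|\nabla f\|^2\,dx}{\int f^2\|x\|^{-2}\,dx}=\frac{(d-2)^2}4. \tag{25}$$

**Proof of Theorem 2(i).** We keep the notation of the proof of Theorem 1(i). It suffices to prove that, for small $\varepsilon$ and every $g\in\mathcal C$,

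$$\mathbb E\Phi(\widehat u)\le-\big[(a/d)^2-4[g]/d-\theta\big]G(g). \tag{26}$$

To see this, average over $g$. The mean of $[g]G(g)$ is at most $DG_k$. By (7) and (15), it is also at most $C\varepsilon\,\mathbb E[\|g\|\,d^2/s^2]$. The factors $\|g\|$ and $d^2/s^2$ are oppositely monotone in $\|g\|$. By Chebyshev's association inequality and (5), the last bound is at most $C\varepsilon\sqrt{V_k}\,G_k$.

Suppose that (26) fails along a sequence of instances with the same $(D,\rho)$ and with $\varepsilon\to0$. By (20), $d$ stays bounded. Pass to a subsequence on which $d$ is fixed and either $g$ converges or $\|g\|\to\infty$. Constants may now depend on $d$.

*The oracle gain.* By (15), the minimizer of $R$ is at most $4\kappa d/s^2$. For $t$ in this range, (7) gives $[tg]\le4\kappa\varepsilon\sqrt d\to0$. Lemma 3 and (14) then give $R''(t)=(1+o(1))s^2$ uniformly in this range. Since $d/s^2\le1$,

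$$s^2G(g)\to d^2/2. \tag{27}$$

*Uniform integrability.* Let $T=s^2\big(\Phi(\widehat u)-u_0\langle g,z\rangle\big)$, so that $\mathbb ET=s^2\,\mathbb E\Phi(\widehat u)$. By (8),

$$T=s^2\Big\{\int_0^{\widehat u}(\widehat u-t)q_t(e)\,dt+(\widehat u-u_0)\langle g,z\rangle-\widehat u\|z\|^2+O(\widehat u\,\eta\|z\|^2)\Big\}. \tag{28}$$

The integral lies in $[0,a\widehat u]$. By (7), $W/s$ is bounded by a fixed polynomial in $\|z\|$. By (19), so is $|T|$. Lemma 4 shows that $T$ is uniformly integrable.

We also note that $\widehat u=\min\{1,a/\bar q\}$, where $\bar q$ is the average of $q_t(e)$ over $[0,\widehat u]$.

*Case 1: $g$ converges.* By (7) and Lindeberg's theorem, $z$ converges in law to $N(0,I_d)$. Lemma 5 gives $e-z\to0$ in probability. By (7) and Lemma 3, $\nabla^2F\to I$ uniformly on bounded sets. Hence

$$\widehat u=\min\{1,a/\|g-z\|^2\}+o_p(1),\qquad\Phi(\widehat u)=\tfrac12\|z+\widehat u(g-z)\|^2-\tfrac12\|z\|^2+o_p(1).$$

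Uniform integrability and (24) give $\mathbb ET\le-a^2/2+o(1)$.

*Case 2: $\|g\|\to\infty$.* For $t\le\widehat u$, Lemma 3 gives

$$|q_t(e)-q_0(e)|\le2\kappa D\,\widehat u\|g-e\|^2=O(1).$$

By (12), $\bar q=\|g\|^2+\langle\tau_0,z\rangle+o_p(s)$. In the same way, $J''(t)=\|g\|^2+O(1)$ for $t\le u_0$, so $a/u_0=\|g\|^2+O(1)$. It follows that

$$s^2\widehat u=a+o_p(1),\qquad\widehat u-u_0=-a\,s^{-4}\big(\langle\tau_0,z\rangle+o_p(s)\big).$$

Substituting into (28) gives

$$T=\frac{a^2}2-\frac{a\langle\tau_0,z\rangle\langle g,z\rangle}{s^2}-a\|z\|^2+o_p(1).$$

Each displayed term is uniformly integrable, so $\mathbb ET=a^2/2-a\langle\tau_0,g\rangle/s^2-ad+o(1)$. By (13) and Lemma 3,

$$\langle\tau_0,g\rangle=F_0^{(3)}(g,g,g)-2\|g\|^2\ge-(2+2[g])s^2 .$$

Thus $\mathbb ET\le-a^2/2+2a[g]+o(1)$.

In both cases, (27) gives $\mathbb E\Phi(\widehat u)/G(g)\le-(a/d)^2+4[g]/d+o(1)$. This contradicts the assumed failure of (26). ∎

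**Proof of Theorem 2(ii).** Suppose that such estimators exist along a sequence $n\to\infty$. For large $n$, Assumption 2 holds with fixed $(D,\rho)$ throughout the ball of radius $r_n$. Lemma 1(i) and the equivalence of norms give $\varepsilon=O(n^{-1/2})$. In this proof, constants may depend on the catalog, the norm, and $\Theta$.

Let $H_b=n\Sigma(b)$, with induced norm $\|\cdot\|_b$, and let $\sigma=(\sqrt n\,r_n)^{1/2}$. Fix $f\in C_c^\infty(\mathbb R^d)$ with $\int f^2=1$. Draw $x$ from the density $f^2$ and set

$$\beta_k^\star=b+\sigma H_b^{-1/2}x .$$

Call the resulting prior density $\pi$. For large $n$, it is supported in the ball of radius $r_n$. Let $\mathcal B$ be the prior average of $\mathbb E[\ell_k(\widetilde\beta)-\ell_k(\widehat\beta_k)]$.

*Step 1: a lower bound on $\mathcal B$.* Put $h=\widetilde\beta-\widehat\beta_k$. Since $L_k^\star-L_k$ is linear,

$$\ell_k(\widetilde\beta)-\ell_k(\widehat\beta_k)=L_k(\widetilde\beta)-L_k(\widehat\beta_k)-\langle\nabla L_k(\beta_k^\star),h\rangle .$$

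For fixed data, $h$ does not depend on $\beta_k^\star$, and the likelihood is proportional to $e^{-L_k(\beta_k^\star)}$. Integration by parts in $\beta_k^\star$ therefore gives

$$\mathcal B=\mathbb E\big[L_k(\widetilde\beta)-L_k(\widehat\beta_k)-\langle\nabla\log\pi(\beta_k^\star),h\rangle\big], \tag{29}$$

where the expectation includes the prior.

The inner product in (29) is at most $\nu\|h\|_b$, where $\nu=2\|\nabla f(x)\|/(\sigma|f(x)|)$. By (9) and Lemma 3,

$$L_k(\widetilde\beta)-L_k(\widehat\beta_k)\ge\tfrac12\|h\|_b^2\exp\big(-2\min\{D,\ \|\widehat\beta_k-b\|_U+\|h\|_U\}\big).$$

If $\|h\|_b>2\kappa\nu$, the integrand in (29) is positive. Otherwise $\|h\|_U\le C\nu/\sqrt n$. Minimizing a quadratic in $\|h\|_b$ shows that the integrand is always at least

$$-\tfrac12\nu^2\exp\big(2\min\{D,\ \|\widehat\beta_k-b\|_U+C\nu/\sqrt n\}\big).$$

The exponential factor is at most $\kappa$. For each $x$ with $f(x)\ne0$, it tends to 1 in probability, because $\beta_k^\star\to b$ and $[e]\le\kappa\varepsilon\|z\|$. Dominated convergence gives

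$$\liminf\sigma^2\mathcal B\ge-2\int\|\nabla f\|^2\,dx. \tag{30}$$

*Step 2: a lower bound on the oracle gain.* Fix $x\ne0$. Here $\delta_k=b-\beta_k^\star$, so Lemmas 2 and 3 give $V_k\sim\sigma^2\|x\|^2\to\infty$. Lemma 3 also gives $J_k(u)\le\frac12u^2V_ke^{2uD}$. Taking $u=d/V_k$ in (4) yields

$$\liminf\sigma^2G_k\ge\frac{d^2}{2\|x\|^2}.$$

*Step 3: conclusion.* By hypothesis, $\phi\int G_kf^2\,dx\le-\mathcal B$. Since $G_k\ge0$, Fatou's lemma and (30) give

$$\frac{\phi\,d^2}{4}\int\frac{f^2}{\|x\|^2}\,dx\le\int\|\nabla f\|^2\,dx .$$

If $d\le2$, the left side is infinite whenever $f(0)\ne0$, which is impossible. If $d\ge3$, then (25) forces $\phi\le(1-2/d)^2$, contrary to the choice of $\phi$. ∎
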